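# The Weighted Majority Bound and Short Proofs of Its Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Littlestone and Warmuth says that weighted voting over $n$ predictors makes $O(\log n+m^*)$ mistakes when the best predictor makes $m^*$. We sought a proof simpler than the standard one and **did not find one**. We give the standard proof at full strength, and then simplify the two deterministic lower bounds with which those authors show that their algorithm is optimal or nearly so. Each is proved in one paragraph from a common two-sentence lemma, with no subset-sum lemmas and no mistake trees. We also give a short proof of a converse to the main theorem, up to an additive constant, for every positive update factor and every choice of initial weights.

## 1 Introduction

We consider binary prediction in a sequence of *trials*. A learner is shown an *instance* from a domain $X$, predicts a bit, and is then told a bit called the *label*. A prediction that differs from the label is a *mistake*. Before predicting, the learner may consult a *pool* of $n$ other predictors. Littlestone and Warmuth [LW92] proposed the following way to use their advice.

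**Weighted Majority Algorithm (WM):** *Fix $0\le\beta<1$ and start pool member $i$ with a weight $w_i>0$. In each trial, predict a bit supported by at least half of the current total weight. After a mistake, multiply by $\beta$ the weight of every member that was wrong. The same update may also be made after a correct prediction.*

Their main theorem [LW92, Theorem 2.1] bounds the mistakes of WM in terms of the weight that has been lost. Section 2 gives the simplest proof we know. It is their own argument in textbook form (see [AHK12] or [Haz19, Section 1.3.1]), and we claim no improvement on it.

The simplifications we do obtain concern the lower bounds. Section 3 proves that, for $\beta=0$ and a shattered pool of functions, WM matches every deterministic learner on every target at once [LW92, Theorem 7.2 and Corollary 7.1]. The original proof uses two subset-sum lemmas to build an adversary that repeatedly splits the weight, and it tracks rounded logarithms up to a stopping time. We instead merge two targets that have the same mistake bound, and apply induction.

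Section 4 uses the same lemma as Section 3 to show that each permitted inconsistent label costs two further mistakes [LW92, Theorem 8.1]. The original proof invokes the characterization of optimal mistake bounds by trees [Lit88], whereas ours uses no outside result. The section ends with an analogue of the result of Section 3 for $\beta>0$, which does not appear in [LW92].

Several of the ideas come from earlier work. Lemma 3.1 isolates the second stage of the adversary in [LW92, Theorem 8.1]. Theorem 3.1 is essentially the threshold for Spencer's tenure game [Spe94], which is also proved by splitting. Combining two equal powers of two is familiar from prefix codes [Kra49, Huf52] and from proofs of such splitting lemmas. Our step is to apply it to the learning problem itself, so that no splitting strategy is needed.

Balanced splits, which we use for $\beta>0$, are standard in liar games and their application to prediction [Spe94, CFHW96]. For equal weights, the optimality of the coefficients in the WM bound is due to Vovk [Vov98], who treats general loss functions. A Bayesian derivation of WM appears in [CHP98], and upper bounds complementing Theorem 4.1 appear in [FHMM23].

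**Notation and assumptions:** Sequences are finite and may be empty. On a given sequence, $m$ counts the mistakes of the learner and $m_i$ those of member $i$. The total weight is $w_{init}$ at the start and $w_{fin}$ at the end. We put $u=(1+\beta)/2$ and $0^0=1$.

A *deterministic learner* is any map from the past trials and the current instance to $\{0,1\}$. An *anomaly* for a function $f:X\to\{0,1\}$ is a trial whose label differs from the value of $f$ at its instance. A sequence with no anomalies for $f$ is *consistent* with $f$.

## 2 The Mistake Bound for the Weighted Majority Algorithm

**Theorem 2.1** ([LW92, Theorem 2.1])**:** *For every pool and every sequence, WM satisfies $w_{fin}\le u^m w_{init}$. Hence, if $w_{fin}>0$,*
$$m\le\frac{\log(w_{init}/w_{fin})}{\log\frac{2}{1+\beta}}.$$

**Proof.** When WM errs, the members that err with it hold at least half of the weight and lose a fraction $1-\beta$ of what they hold. The total is therefore multiplied by at most $1-(1-\beta)/2=u$. No other trial increases the total. $\square$

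Member $i$ finishes with weight at least $w_i\beta^{m_i}$, so
$$\sum_{i=1}^n w_i\beta^{m_i}\le u^m w_{init}.\tag{2.1}$$

**Corollary 2.1** ([LW92, Corollaries 2.1–2.3])**:** *Let $\beta>0$ and let the initial weights be equal. If some $k\ge1$ members make at most $\bar m$ mistakes on average, then*
$$m\le\frac{\log\frac nk+\bar m\log\frac1\beta}{\log\frac2{1+\beta}}.$$

**Proof.** By (2.1) and the inequality of the arithmetic and geometric means, $k\beta^{\bar m}\le nu^m$. Take logarithms. $\square$

There is little here to remove. Since the initial weights are arbitrary, the one-trial inequality in the proof is itself a special case of Theorem 2.1. Any proof at full strength must establish that case, and the standard proof only multiplies copies of it. This explains our failure to simplify the proof, though it does not show that doing so is impossible.

## 3 Pools of Functions

The next lemma says that a learner who cannot yet tell two targets apart must keep some mistakes in reserve.

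**Lemma 3.1:** *Let $f\ne g$ be functions from $X$ to $\{0,1\}$ and let $\eta\ge0$ be an integer. Suppose a deterministic learner $A$ makes at most $M$ mistakes on every sequence that has at most $\eta$ anomalies for $f$ or at most $\eta$ anomalies for $g$. Then $A$ makes at most $M-2\eta-1$ mistakes on every sequence consistent with both.*

**Proof.** Extend the sequence by $2\eta+1$ trials at an instance where $f$ and $g$ differ, each labeled against the prediction of $A$. Each new trial is an anomaly for exactly one of the two functions, so one of them has at most $\eta$ anomalies and the bound $M$ applies to the extended sequence. $\square$

Following [LW92], we say that $X$ *shatters* $\varphi_1,\dots,\varphi_n$ if every vector in $\{0,1\}^n$ equals $(\varphi_1(x),\dots,\varphi_n(x))$ for some $x\in X$.

**Theorem 3.1** ([LW92, Theorem 7.2])**:** *Let $X$ shatter $\varphi_1,\dots,\varphi_n$ and let $M_1,\dots,M_n$ be integers. Suppose that, for each $i$, the deterministic learner $A$ makes at most $M_i$ mistakes on every sequence over $X$ consistent with $\varphi_i$. Then*
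$$\sum_{i=1}^n2^{-M_i}<2.$$

**Proof.** We use induction on $n$, over all domains. The empty sequence shows that each $M_i\ge0$. If the $M_i$ are distinct, as they are when $n=1$, the sum is less than $1+\frac12+\frac14+\cdots=2$. Otherwise, renumber so that $M_{n-1}=M_n=M$, and put
$$X'=\{x\in X:\varphi_{n-1}(x)=\varphi_n(x)\}.$$
Then $X'$ shatters $\varphi_1,\dots,\varphi_{n-1}$, because any vector of $n-1$ bits can be extended by repeating its last bit. A sequence over $X'$ consistent with $\varphi_{n-1}$ is also consistent with $\varphi_n$. These two functions differ on $X$, so by Lemma 3.1 with $\eta=0$, the learner makes at most $M-1$ mistakes on such a sequence. The induction hypothesis thus applies on $X'$ with the bounds $M_1,\dots,M_{n-2},M-1$. The sum is unchanged, since $2^{-(M-1)}=2^{-M}+2^{-M}$. $\square$

**Corollary 3.1** ([LW92, Corollary 7.1])**:** *Under the hypotheses of Theorem 3.1, run WM on the pool $\varphi_1,\dots,\varphi_n$ with $\beta=0$ and $w_i=2^{-M_i}$. For each $i$, it makes at most $M_i$ mistakes on every sequence consistent with $\varphi_i$.*

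**Proof.** Inequality (2.1) and Theorem 3.1 give $2^{-M_i}\le2^{-m}w_{init}<2^{1-m}$. Thus $m<M_i+1$, and both sides are integers. $\square$

## 4 Anomalies

Let $F$ be any class of functions from $X$ to $\{0,1\}$. Write $opt(F,\eta)$ for the least mistake bound, possibly infinite, that a deterministic learner can guarantee on all sequences having at most $\eta$ anomalies for some member of $F$.

**Theorem 4.1** ([LW92, Theorem 8.1])**:** *If $|F|>1$ and $\eta\ge0$ is an integer, then*
$$opt(F,\eta)\ge opt(F,0)+2\eta.$$

**Proof.** We may assume that $M=opt(F,\eta)$ is finite. Let $A$ attain it. Let $B$ copy $A$ while at least two members of $F$ are consistent with the past trials, and afterwards follow the remaining member (predicting $0$ if there is none). Take a nonempty sequence consistent with a member of $F$. Since $B$ copies $A$ in the first trial, there is a last trial $t$ in which it does so. The trials before $t$ are consistent with two distinct functions, so by Lemma 3.1 they contain at most $M-2\eta-1$ mistakes. Trial $t$ adds at most one, and $B$ makes none later. Hence $opt(F,0)\le M-2\eta$. $\square$

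We now return to shattered pools and fix $0<\beta<1$. Put
$$c=\frac{\log(1/\beta)}{\log(1/u)},\qquad \delta=\frac{1-\beta}{1+\beta}.$$
Thus $c$ is the coefficient of $\bar m$ in Corollary 2.1, and
$$u^c=\beta,\qquad 1/u=1+\delta,\qquad \beta/u=1-\delta.$$

By (2.1), whenever $\sum_i u^{M_i}\le1$, WM with weights $u^{M_i}$ guarantees $m\le cm_i+M_i$ for all $i$. We show that no deterministic learner can relax this condition by more than a constant factor. An adversary cannot always split the weight evenly, so we add a quadratic term whose growth pays for the imbalance.

**Theorem 4.2:** *Let $X$ shatter the pool $\varphi_1,\dots,\varphi_n$ and let $M_1,\dots,M_n$ be real numbers. Suppose a deterministic learner satisfies $m\le cm_i+M_i$ for every $i$ on every sequence. Then*
$$\sum_{i=1}^n u^{M_i}<\frac{18}{\delta}.$$

**Proof.** We generate trials one at a time, labeling each against the learner's prediction. Using the current mistake counts, define
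$$v_i=u^{M_i+cm_i-m},\qquad a_i=v_i+2v_i^2,\qquad Q=\sum_i v_i^2,\qquad\Phi=\sum_i(v_i+v_i^2).$$
The hypothesis gives $0<v_i\le1$ at all times. Hence $a_i\le3v_i$ and $\Phi\le2n$.

Before each trial, divide the pool into two parts, one possibly empty, so as to minimize the absolute difference $d$ between their sums of $a_i$. Every member of the heavier part has $a_i\ge d$, since otherwise moving it would give the difference $|d-2a_i|<d$. That part has sum at least $\Phi/2$. Therefore
$$d\,\Phi/2\le\sum_i a_i^2\le9Q.\tag{4.1}$$

Present an instance on which one part predicts $0$ and the other predicts $1$. Since the learner errs, $v_i$ is multiplied by $1+s_i\delta$, where $s_i=1$ on the correct part and $s_i=-1$ on the other. By (4.1), the change in $\Phi$ is
$$\delta\sum_i s_ia_i+\delta^2Q\ \ge\ \delta^2Q-\delta d\ \ge\ \delta Q\Bigl(\delta-\frac{18}{\Phi}\Bigr).\tag{4.2}$$

Suppose the conclusion fails. Then the initial value $\Phi_0$ of $\Phi$ exceeds $18/\delta$. Whenever $\Phi\ge\Phi_0$, some $v_i$ is at least $\Phi_0/(2n)$, so by (4.2) the next trial increases $\Phi$ by at least the fixed positive amount
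$$\delta\Bigl(\frac{\Phi_0}{2n}\Bigr)^2\Bigl(\delta-\frac{18}{\Phi_0}\Bigr).$$
After finitely many trials $\Phi>2n$, a contradiction. $\square$

**Corollary 4.1:** *Under the hypotheses of Theorem 4.2, WM with initial weights $w_i=u^{M_i}$ satisfies, for every $i$ on every sequence,*
$$m\le cm_i+M_i+\frac{\log(18/\delta)}{\log(1/u)}.$$

**Proof.** Inequality (2.1) and Theorem 4.2 give $u^{M_i+cm_i}\le(18/\delta)u^m$. Take logarithms. $\square$

The extra term depends only on $\beta$. It is independent of the size of the pool and of the $M_i$.

## 5 Conclusion

We have not simplified the proof of the Weighted Majority upper bound. We have simplified the two deterministic lower bounds that accompany it, with no loss in their hypotheses or constants. Table 5.1 gives the comparison.

| Result | Argument in [LW92] | Argument here |
|---|---|---|
| Theorem 2.1 | Decrease of the total weight | The same |
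| Theorem 3.1 | Two subset-sum lemmas and a splitting adversary | Lemma 3.1 and merging two targets |
| Theorem 4.1 | Mistake trees from [Lit88] and a two-stage adversary | Lemma 3.1 and a direct reduction |
| Theorem 4.2 | Not present | Balanced splits and a quadratic term |

*Table 5.1: Comparison of proofs*

The constant $18/\delta$ in Theorem 4.2 has not been optimized. It would be interesting to determine its best value for each $\beta$.
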